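\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calB}{\mathcal{B}}

\begin{document}

\title[Worst-case convergence of the Jacobi methods]{Worst-case convergence of the Jacobi methods under the generalized serial pivot strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convergence proofs for the Jacobi methods under the generalized serial pivot strategies give contraction constants that are extremely close to one. We show that this cannot be avoided. For $m$ blocks and a fixed lower bound $0<\gamma<1$ on the cosines of the transformations, the largest joint spectral radius of the block Jacobi operators under these strategies is $1-\gamma^{m^2+O(m)}$. For almost every serial ordering with permutations it is $1-\gamma^{\Theta(m^2)}$. We then consider the usual element-wise Jacobi method of order $n$ in exact arithmetic. Under the worst generalized serial strategy, it needs $2^{\Theta(n^2)}$ sweeps to halve the off-norm of the worst matrix, whereas $2^{O(n)}$ sweeps suffice under the serial strategies. The matrices in this lower bound are real, symmetric and nearly diagonal.
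\end{abstract}

\maketitle

\section{Introduction}

The cyclic Jacobi method diagonalizes a Hermitian matrix by visiting its off-diagonal positions in a fixed order. Forsythe and Henrici~\cite{FoHe60} proved its global convergence under the row- and column-cyclic strategies, when the cosines of the rotation angles have a lower bound $\gamma>0$. Henrici and Zimmermann~\cite{HeZi68} introduced the Jacobi operators. Their estimate shows that one column-cyclic sweep on a symmetric matrix of order $n$ multiplies the squared off-norm by at most
\begin{equation}\label{HZ}
1-\gamma^{(n-1)(n-2)}.
\end{equation}
For the usual choice of angles, $\gamma=1/\sqrt2$. Convergence was later proved for larger classes of orderings~\cite{Naz75,ShSc89} and for block methods~\cite{Drmac09,Hari15}.

Hari and Begovi\'c Kova\v{c}~\cite{HaBe17,HaBe21} allowed an arbitrary order of the pivots inside each column or row. Closing this class under several equivalence relations, they obtained the generalized serial strategies. In~\cite{BeHa24} they proved that, under these strategies, products of sufficiently many complex block Jacobi operators are strict contractions. The constants in this theory come from a recursion on the dimension, and they approach one about as fast as~\eqref{HZ}, or faster. In contrast, the tests in~\cite{BeHa24} use orderings with random permutations inside the rows, and on random matrices all of them behave alike.

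It is therefore natural to ask whether the permutations have a price. Are the constants so close to one because of the proofs, or because some generalized serial strategies really are that slow? There are two places where the proofs could lose. The norm of a Jacobi operator could be overestimated. Also, an operator is built from arbitrary rotations, while the method has to use the rotations dictated by the matrix. We know of no earlier lower bound of comparable size for this class. The closest results concern parallel orderings outside the class, under which the reduction in one sweep can be arbitrarily small~\cite{BeHa17} (see also~\cite{Han63}).

We show that the exponent has to be quadratic in both settings. For the block Jacobi operators with $m$ blocks and fixed $\gamma$, the exponent in~\eqref{HZ}, with $m$ in place of $n$, is sharp up to $O(m)$, even for the spectral radius. A quadratic exponent is necessary for almost every serial ordering with permutations. For the element-wise method with the usual angles, we construct an ordering under which $2^{n^2/200-O(n)}$ sweeps can fail to halve the off-norm. The main tool is a theorem which makes the method repeat a prescribed sweep of rotations, to any accuracy and any finite number of times, inside a matrix of ten times the order. The slowness is caused by the permutations, since $2^{O(n)}$ sweeps suffice if they move every pivot by a bounded number of places.

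All results assume exact arithmetic and concern the worst case. In particular, the matrices used for the element-wise method are extremely close to diagonal.

The paper has six sections. Section~\ref{sec:operators} recalls the block Jacobi operators and the pivot strategies. Section~\ref{sec:upper} contains the upper bounds. In Section~\ref{sec:slow} we construct the slow operators, and in Section~\ref{sec:method} we transfer their behavior to the element-wise method. Section~\ref{sec:end} lists the questions that remain open.

\section{Block Jacobi operators and pivot strategies}\label{sec:operators}

Let $\pi=(n_1,\ldots,n_m)$, $m\geq3$, be a partition of $n$, and let $\mathcal P_m=\{(i,j):1\leq i<j\leq m\}$. Matrices of order $n$ are partitioned into blocks according to $\pi$. A step of the \emph{block Jacobi method} with the pivot pair $(i,j)$ replaces a Hermitian matrix $A$ by $U^*AU$. Here $U$ is the identity except for its unitary pivot submatrix
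\[
\widehat U=\begin{bmatrix}U_{ii}&U_{ij}\\U_{ji}&U_{jj}\end{bmatrix},
\]
which diagonalizes the corresponding submatrix of $A$. We assume that the diagonal blocks of the initial matrix are diagonal. A cyclic strategy repeats an ordering $\calO$ of $\mathcal P_m$. We write $A^{[t]}$ for the matrix obtained after $t$ sweeps, and $\off(A)=\|A-\diag(A)\|_F$.

Throughout the paper,
\[
0<\gamma<1,\qquad \theta=\arccos\gamma,\qquad \sigma=\sin\theta,
\]
and the transformations satisfy
\begin{equation}\label{ubc}
\sigma_{\min}(U_{ii})=\sigma_{\min}(U_{jj})\geq\gamma .
\end{equation}
Equivalently, $\|U_{ij}\|_2=\|U_{ji}\|_2\leq\sigma$. The uniformly bounded cosine (UBC) transformations of~\cite{Drmac09,BeHa24} satisfy~\eqref{ubc} with a suitable $\gamma$. Conversely, \eqref{ubc} with $\gamma=1/\sqrt2$ implies the UBC condition of~\cite{BeHa24} for every partition.

Consider the space of complex matrices with zero diagonal blocks, with the Frobenius norm. The \emph{block Jacobi annihilator} $\calR_{ij}(\widehat U)$ maps $X$ to the matrix obtained from $U^*XU$ by setting its pivot submatrix to zero. Here $\widehat U$ is any unitary matrix satisfying~\eqref{ubc}. Annihilators have norm at most one, those with disjoint pivot pairs commute, and $\calR_{ij}(\widehat U)^*=\calR_{ij}(\widehat U^*)$. A \emph{block Jacobi operator} for $\calO$ is a composition of annihilators, one for each pair, applied in the order $\calO$. Set
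\[
\mu_t(\calO)=\max\|\calJ_t\cdots\calJ_1\|_2,\qquad
\rho(\calO)=\lim_{t\to\infty}\mu_t(\calO)^{1/t},
\]
where the maximum is over all operators for $\calO$. Thus $\rho(\calO)$ is their joint spectral radius. Both quantities also depend on $\pi$ and $\gamma$. Every run of the method that satisfies~\eqref{ubc} has $\off(A^{[t]})\leq\mu_t(\calO)\off(A)$.

The class $\calB_c^{(m)}$ consists of the orderings that take the columns $j=2,\ldots,m$ in turn, with column $j$ in the order
\[
(\tau_j(1),j),\ldots,(\tau_j(j-1),j)
\]
for some permutation $\tau_j$ of $\{1,\ldots,j-1\}$. These $j-1$ steps form \emph{stage} $j$. If all $\tau_j$ are identities, we get the column-cyclic ordering. Reversing the orderings, renumbering the indices by $i\mapsto m+1-i$, or doing both, gives three more classes. The union $\calB_{sp}^{(m)}$ of the four classes is the set of \emph{serial orderings with permutations}.

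Two orderings are \emph{weak equivalent} if they are linked by cyclic shifts and by transpositions of adjacent disjoint pairs. An ordering is \emph{generalized serial}, $\calO\in\calB_{sg}^{(m)}$, if after a renumbering of the indices it is weak equivalent to a member of $\calB_{sp}^{(m)}$.

Reversing an ordering does not change $\mu_t$, as one sees by taking adjoints. Neither does renumbering the indices together with the blocks. For weak equivalence, the results of~\cite{HaBe17,BeHa24} use $d$ extra sweeps, where $d$ is the number of shifts. We need a bound that is independent of $d$.

\begin{Lemma}\label{lem:shift}
If $\calO$ and $\calO'$ are weak equivalent, then $\mu_{t+2}(\calO)\leq\mu_t(\calO')$ for all $t\geq1$.
\end{Lemma}

\begin{proof}
Repeat each ordering periodically in both directions, and let $(e,s)$ denote the occurrence of the pair $e$ in sweep $s\in\mathbb Z$. There is a function $h:\mathcal P_m\to\mathbb Z$ such that the map $(e,s)\mapsto(e,s+h(e))$, from the sequence of $\calO'$ to that of $\calO$, preserves the order of any two occurrences of intersecting pairs. Indeed, $h=0$ works for a transposition, a function with values in $\{0,1\}$ works for a shift, and such maps can be composed.

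Suppose that $e$ and $e'$ intersect and that $e$ precedes $e'$ in $\calO'$. Then $(e',0)$ lies between $(e,0)$ and $(e,1)$, so $h(e)\leq h(e')\leq h(e)+1$. Any two pairs intersect a common pair. After adding a constant to $h$, we may therefore assume that $0\leq h\leq2$.

The sweeps $1,\ldots,t$ of $\calO'$ are now mapped into the sweeps $1,\ldots,t+2$ of $\calO$. Sort the annihilators of these $t+2$ sweeps into the order of $\calO'$. This only interchanges commuting factors. The sorted product contains $t$ consecutive operators for $\calO'$, and its other factors have norm at most one.
\end{proof}

\section{The upper bounds}\label{sec:upper}

The first assertion below is the estimate~\eqref{HZ} for blocks and permuted columns. Its proof uses the same recursion over the stages as~\cite{HaBe17,HaBe21}, and we include it because we need the explicit constant. The second assertion shows that a quadratic exponent requires large permutations.

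\begin{Theorem}\label{tm:upper}
Let $\pi$ be any partition with $m$ blocks.
\begin{itemize}
\item[(i)] If $\calO\in\calB_{sp}^{(m)}$, then $\mu_1(\calO)^2\leq1-\gamma^{(m-1)(m-2)}$. If $\calO\in\calB_{sg}^{(m)}$, then
\[
\mu_{t+2}(\calO)^2\leq\big(1-\gamma^{(m-1)(m-2)}\big)^t,\qquad t\geq1.
\]
\item[(ii)] If $\calO\in\calB_c^{(m)}$ and $|\tau_j(l)-l|\leq w$ for all $j$ and $l$, then
\[
\mu_1(\calO)^2\leq1-(\gamma^2/5)^{(4w+2)m}.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
By Section~\ref{sec:operators}, it suffices to bound the norm of one operator $\calJ$ for $\calO\in\calB_c^{(m)}$. All norms of matrices in this proof are Frobenius norms. The operator preserves Hermitian matrices, and $\|X_1+\imath X_2\|^2=\|X_1\|^2+\|X_2\|^2$ for Hermitian $X_1,X_2$. Hence, it is enough to apply $\calJ$ to a Hermitian $X$.

Let $x_j=\sum_{i<j}\|X_{ij}\|^2$. The stages before $j$ do not change this sum. Let $p_j$ be the sum of the squared norms of the pivot blocks in stage $j$, each taken just before its step. Put $Z_j=x_2+\cdots+x_j$ and $P_j=p_2+\cdots+p_j$. Then
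\[
\|X\|^2=2Z_m,\qquad \|\calJ X\|^2=2(Z_m-P_m).
\]

Fix a stage $j$, and relabel $1,\ldots,j-1$ so that its $l$th pivot pair is $(l,j)$. The index $j$ keeps its label. From now on, $X_{rl}$ denotes a block at the beginning of this stage, and $Y_{r,l}$ denotes the block $(r,j)$ after $l$ steps of the stage. We have
\[
\sum_{r<j}\|Y_{r,0}\|^2=x_j,\qquad \sum_{r<j}\|Y_{r,r-1}\|^2=p_j,\qquad
\sum_{l<r<j}\|X_{rl}\|^2=Z_{j-1}-P_{j-1}.
\]
For $l<r<j$, the block $(r,l)$ is first changed in step $l$, where
\begin{equation}\label{gate}
[\,X'_{rl}\ \ Y_{r,l}\,]=[\,X_{rl}\ \ Y_{r,l-1}\,]\,\widehat U_l .
\end{equation}
By~\eqref{ubc},
\begin{equation}\label{back}
\|Y_{r,l-1}\|\leq\gamma^{-1}\big(\|Y_{r,l}\|+\sigma\|X_{rl}\|\big).
\end{equation}

(i) Put $\Gamma=\gamma^{-2(j-2)}$. Iterating~\eqref{back} gives
\[
\|Y_{r,0}\|\leq\gamma^{-(r-1)}\|Y_{r,r-1}\|+\sum_{l<r}\sigma\gamma^{-l}\|X_{rl}\|.
\]
Since $\sum_{l<r}\sigma^2\gamma^{-2l}=\gamma^{-2(r-1)}-1\leq\Gamma-1$, the Cauchy--Schwarz and Minkowski inequalities yield
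\[
\sqrt{x_j}\leq\sqrt{\Gamma p_j}+\sqrt{(\Gamma-1)(Z_{j-1}-P_{j-1})}.
\]
Suppose that $Z_{j-1}\leq\kappa P_{j-1}$ with $\kappa\geq1$. Then
\[
x_j\leq\Big(\sqrt{\Gamma p_j}+\sqrt{\kappa-1}\sqrt{(\Gamma-1)P_{j-1}}\Big)^2
\leq\kappa\big(\Gamma p_j+(\Gamma-1)P_{j-1}\big),
\]
so $Z_j\leq\Gamma\kappa P_j$. Starting from $Z_2=P_2$, we obtain $Z_m\leq\gamma^{-(m-1)(m-2)}P_m$.

(ii) Put $\omega=\gamma^2/5$. From~\eqref{back} and $\|X'_{rl}\|^2\leq\|X_{rl}\|^2+\|Y_{r,l-1}\|^2$ we get
\[
\omega\big(\|Y_{r,l-1}\|^2+\|X'_{rl}\|^2\big)\leq\|Y_{r,l}\|^2+\|X_{rl}\|^2 .
\]
Multiply by $\omega^{r-l}$ and sum over $l$ and $r$. The terms with $Y$ telescope, and we obtain
\begin{equation}\label{weighted}
\omega^jx_j+\sum_{l<r<j}\omega^{r-l+1}\|X'_{rl}\|^2\leq p_j+\sum_{l<r<j}\omega^{r-l}\|X_{rl}\|^2 .
\end{equation}
The block $(l,r)$ changes once more, in step $r$, to a block $X''_{lr}$ with
\[
\|X''_{lr}\|^2+\|Y_{l,r}\|^2=\|X'_{rl}\|^2+\|Y_{l,r-1}\|^2 .
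\]
Multiply by $\omega^{r-l+1}$, sum, and use $Y_{l,l}=0$. It follows that the sum on the left of~\eqref{weighted} is at least $\omega E_j$, where
\[
E_j=\sum_{l<r<j}\omega^{r-l}\|X''_{lr}\|^2+\sum_{l<j}\omega^{j-l}\|Y_{l,j-1}\|^2,\qquad E_1=0.
\]
The distance between the labels of two indices changes by at most $4w$ from one stage to the next. Hence, the sum on the right of~\eqref{weighted} is at most $\omega^{-4w}E_{j-1}$, and
\[
\omega^jx_j+\omega E_j\leq p_j+\omega^{-4w}E_{j-1}.
\]
Multiplying by $\omega^{(4w+1)j}$ and summing over $j$ gives $\omega^{(4w+2)m}Z_m\leq P_m$.
\end{proof}

In particular, three sweeps give a strict contraction under every generalized serial strategy. The case $w=0$ of (ii) covers both serial strategies, because the row-cyclic ordering is obtained from the column-cyclic one by transpositions of adjacent disjoint pairs.

\section{Slow block Jacobi operators}\label{sec:slow}

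For the lower bounds it is enough to follow one row of the matrix. Let $\pi=(1,\ldots,1)$, and let $X$ be real, symmetric and zero outside its first row and column. We identify $X$ with the row vector $f=(f_2,\ldots,f_m)$, $f_j=x_{1j}$. At the pairs $(1,j)$ we take $\widehat U=I$, so the annihilator sets $f_j$ to zero. At a pair $(i,j)$ with $i\geq2$ we take the rotation
\begin{equation}\label{rot}
\widehat U=\begin{bmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{bmatrix},\qquad |\phi|\leq\theta,
\end{equation}
which replaces $(f_i,f_j)$ by $(f_i\cos\phi+f_j\sin\phi,\ -f_i\sin\phi+f_j\cos\phi)$. One sweep is then a linear map $f\mapsto fT$. Norms of vectors are Euclidean.

\begin{Theorem}\label{tm:slow}
Fix $0<\gamma<1$. There are a constant $C=C(\gamma)$ and an absolute constant $c>0$ such that the following holds for all sufficiently large $m$.
\begin{itemize}
\item[(i)] For some $\calO\in\calB_c^{(m)}$, the angles can be chosen so that $fT=\xi f$ for a real vector $f\neq0$ and a number $\xi>0$ with $\xi^2\geq1-\gamma^{m^2-Cm}$.
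\item[(ii)] For all but a fraction $e^{-cm}$ of the orderings in $\calB_c^{(m)}$, the same is true with $\xi^2\geq1-\gamma^{cm^2}$.
\end{itemize}
\end{Theorem}

The idea is to let only one nonzero entry be annihilated in the whole sweep, and to make this entry very small relative to $f$. The proof needs two lemmas and some terminology.

Column $j$ \emph{fits} a list $(i_1,\ldots,i_h)$ of distinct indices from $\{2,\ldots,j-1\}$ if the pairs
\[
(i_1,j),\ldots,(i_h,j),(1,j)
\]
appear in this relative order. To \emph{use} the column for the list means to choose the angles at $(i_1,j),\ldots,(i_h,j)$ and to take the other angles of the column equal to zero. The use is \emph{lossless} if the $j$th entry is zero when $(1,j)$ is reached.

The $j$th entry takes no part in the stages before $j$. We may therefore choose its initial value $f_j$ when we come to column $j$. In an unused column, $f_j$ and all the angles are zero. We denote by $g$ the current vector of the entries whose stages have begun.

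\begin{Lemma}\label{lem:grow}
Suppose that column $j$ fits $(i_1,\ldots,i_h)$. Let $g$ be the current vector before stage $j$. One can choose $f_j\geq0$ and a lossless use of the column so that the vector $g'$ after the stage satisfies
\[
f_j\geq\sigma\gamma^{-h}|g_{i_h}|,\qquad |g'_{i_1}|\geq\sigma f_j,\qquad \|g'\|\leq\gamma^{-h}\|g\|,
\]
and $|g'_i|\geq|g_i|$ for all $i<j$.
\end{Lemma}

\begin{proof}
Define $y_h=0$ and $y_{l-1}=(y_l+\sigma|g_{i_l}|)/\gamma$, and take
\[
f_j=y_0=\sigma\sum_{l=1}^h\gamma^{-l}|g_{i_l}|.
\]
At $(i_l,j)$ use the angle $\theta$ if $g_{i_l}\geq0$, and $-\theta$ otherwise. This rotation changes the $j$th entry from $y_{l-1}$ to $y_l$, so the use is lossless. It also gives
\[
|g'_{i_l}|=\gamma|g_{i_l}|+\sigma y_{l-1}\geq|g_{i_l}|/\gamma .
\]
Finally, $\|g'\|^2=\|g\|^2+y_0^2$, and $y_0^2\leq(\gamma^{-2h}-1)\|g\|^2$ by the Cauchy--Schwarz inequality.
\end{proof}

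A lossless use with $f_j=0$ will be called a \emph{pass}. The $j$th entry starts and ends at zero, and we call it the \emph{carrier}. A pass is undone by the pass with the reversed list and the opposite angles.

\begin{Lemma}\label{lem:return}
Let $g$ and $g'$ be real vectors indexed by $\{2,\ldots,q\}$, with the same nonzero norm. Suppose that both vanish at the indices $2$ and $3$, and that each has two entries whose squares are at least $\kappa\|g\|^2$, where $\kappa>0$. Split $\{4,\ldots,q\}$ into $k$ nonempty sets, each of size at most $b$. Then $g$ can be turned into $g'$ by at most $4k+C_0$ passes, with lists of length at most $\max\{4,b+2\}$. The constant $C_0$ depends only on $\kappa$ and $\gamma$.
\end{Lemma}

\begin{proof}
Call the square of an entry its \emph{mass}. A rotation~\eqref{rot} can move mass $\delta$ from one entry to another whenever the first has that much mass and $\delta$ is at most $\sigma^2$ times their joint mass. No sign is reversed, and an entry that was zero can be given either sign. This follows from
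\[
\sin^2(\alpha+\phi)-\sin^2\alpha=\sin\phi\,\sin(2\alpha+\phi)\geq\sin^2\phi,
\qquad 0\leq\alpha\leq\alpha+\phi\leq\pi/2 .
\]
All the transfers below obey this rule.

Assume that $\|g\|=1$. Since passes can be undone, it suffices to turn $g$ into $(e_2+e_3)/\sqrt2$. Put
\[
\eta=\sigma^4\kappa/2,\qquad \zeta=\sigma^2\eta/2 .
\]
Let $u$ and $v$ be the indices of the two large entries. The first pass has the list $(u,2,3,v)$. The carrier takes mass $\sigma^2\kappa$ from $u$, gives mass $\eta$ to each of $2$ and $3$, and gives the rest to $v$. We choose the signs so that $g_2=g_3=\sqrt\eta$.

Now suppose that $g_2=g_3\geq\sqrt\eta$, and let $I$ be one of the $k$ sets. Let $\delta$ be the smaller of $\sigma^2\zeta$ and the total mass on $I$. In a pass with the list $(2,I,3)$, the carrier takes mass $\zeta$ from $2$, collects total mass $\delta$ from $I$, and gives $\zeta+\delta\leq\sigma^2\eta$ to $3$. A pass with the list $(3,2)$ then moves mass $\zeta+\delta/2$ from $3$ to $2$. In its last rotation the joint mass is at least $\eta$, as required. After these two passes we again have $g_2=g_3\geq\sqrt\eta$.

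Each such pair of passes either empties $I$ or removes mass $\sigma^2\zeta$ from it. After at most $k+1/(\sigma^2\zeta)$ pairs, all the mass is at the indices $2$ and $3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:slow}]
Choose $h_0\geq2$ with $\sigma^2\gamma^{-h_0}\geq2$. We go through the columns in increasing order and use some of them, in four phases. The indices $2$ and $3$ appear only in the lists of the last phase.

\emph{Start.} Use a column $j\geq5$ that fits the list $(4)$, with $f_j=1$ and the angle $\theta$. This gives $g_4=\sigma$, and an entry equal to $\gamma$ is annihilated. It will be the only loss in the sweep. Put $a_0=1$, and call $u=4$ the leading index.

\emph{Growth.} Apply Lemma~\ref{lem:grow} to $s$ columns. The $k$th list has length $h_k\geq h_0$ and ends with the leading index. Its first member then becomes the new leading index. Let $a_k$ be the initial value chosen in this column. By the lemma and induction, the new leading entry has modulus at least $\sigma a_k$, and
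\begin{equation}\label{growth}
a_k\geq\sigma^2\gamma^{-h_k}a_{k-1}\geq2a_{k-1}.
\end{equation}
At the end of this phase, $|g_u|\geq\sigma a_s$ and $\|g\|^2\leq\sum_ka_k^2\leq2a_s^2$.

\emph{Closing.} Choose $v\in\{4,5\}$, $v\neq u$, and apply Lemma~\ref{lem:grow} to two columns that fit $(v,u)$. Both new initial values are at least $\sigma^2a_s$. Afterwards,
\[
|g_u|,|g_v|\geq\sigma^3a_s,\qquad \|f\|^2=\|g\|^2+\gamma^2\leq3\gamma^{-8}a_s^2 .
\]
Let $q$ be the last column used so far. All later initial values will be zero, so $f$ is now determined.

\emph{Return.} Put $\xi=\|g\|/\|f\|$. The vectors $g$ and $\xi f$ satisfy the assumptions of Lemma~\ref{lem:return} with $\kappa=\sigma^6\gamma^8/3$. Use later columns for the passes that turn $g$ into $\xi f$.

If all four phases can be completed, then $fT=\xi f$, and~\eqref{growth} gives
\begin{equation}\label{gap}
1-\xi^2=\frac{\gamma^2}{\|f\|^2}\leq a_s^{-2}\leq\prod_{k=1}^s\sigma^{-4}\gamma^{2h_k}.
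\end{equation}

(i) Here we may order each column so that it fits the list we need. Apply Lemma~\ref{lem:return} with one set, so that the return takes at most $C_1=\lceil C_0\rceil+4$ columns. Put $q=m-C_1$, and start in column $5$. Use every column $j$ with $h_0+4\leq j\leq q-2$ for growth, with a list that contains all of $4,\ldots,j-1$. Close in the columns $q-1$ and $q$. Then $2\sum_kh_k=m^2-O(m)$, and the assertion follows from~\eqref{gap}.

(ii) Choose the permutations $\tau_j$ independently and uniformly, and reveal them one at a time. Put $\ell=\lfloor m/3000\rfloor$. Each probability below is conditional on the earlier columns.

Each column $5\leq j\leq\ell$ fits $(4)$ with probability $1/2$. Start in the first one that does.

For $\ell<j\leq2\ell$, look at the relative order of the indices $1,4,5,\ldots,j-1$ in column $j$. For large $m$, with probability at least $1/5$, the leading index has at least $\ell/3$ predecessors and comes before $1$. If so, use the column for growth, with the list of all these predecessors followed by the leading index.

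Each column $2\ell<j\leq3\ell$ fits the closing list with probability $1/6$. Use the first two that do.

For the return, apply Lemma~\ref{lem:return} with sets of size one. This gives at most $12\ell+C_0$ lists of length at most four. Each of the $m-3\ell\geq2997\ell$ remaining columns fits the next required list with probability at least $1/120$. Note that $2997/120>24$.

In each phase, the number of successes is bounded below by a binomial variable, up to the point where the phase is complete. By the Chernoff bound, with probability $1-e^{-\Omega(m)}$ all phases are completed and $s\geq\ell/10$. Since $h_k\geq\ell/3$, the assertion follows from~\eqref{gap}.
\end{proof}

\begin{Corollary}\label{cor:radius}
Fix $0<\gamma<1$. As $m\to\infty$, uniformly over the partitions with $m$ blocks,
\[
\max_{\calO\in\calB_{sg}^{(m)}}\rho(\calO)=1-\gamma^{m^2+O(m)} .
\]
Moreover, $\rho(\calO)=1-\gamma^{\Theta(m^2)}$ for all but an exponentially small fraction of the orderings in each of the four classes that form $\calB_{sp}^{(m)}$.
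\end{Corollary}

\begin{proof}
The upper bounds on $\rho$ follow from Theorem~\ref{tm:upper}(i). For the lower bounds, carry out the construction of Theorem~\ref{tm:slow} on the first coordinate of each block. This gives a block Jacobi operator with the eigenvalue $\xi$. The other three classes are obtained by reversal and renumbering.
\end{proof}

The convergence theorem~\cite[Theorem~4.2]{BeHa24} allows any UBC transformations that diagonalize the pivot submatrices. In that generality, the rate $\xi$ is attained on a single matrix that is far from diagonal.

\begin{Corollary}\label{cor:ranktwo}
Let $\calO$ and $\xi$ be as in either part of Theorem~\ref{tm:slow}, and let $n_1\geq2$. There are a real symmetric matrix $A$ of rank two and a run of the block Jacobi method under $\calO$, satisfying~\eqref{ubc}, such that
\[
\off(A^{[t]})=\sigma\,\xi^t\,\|A\|_F,\qquad t\geq0.
\]
\end{Corollary}

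\begin{proof}
Let $v_0,v_1$ be the vectors $(1,\pm1,0,\ldots,0)^T/\sqrt2$ in the first block. For $j\geq2$, let $v_j$ be the first coordinate vector of block $j$. Take
\[
A=v_0z^T+zv_0^T,\qquad z=\alpha v_1+\sum_{j\geq2}f_jv_j,\qquad \alpha=\gamma\|f\|/\sigma .
\]
Its diagonal blocks are diagonal, and $\off(A)=\sqrt2\|f\|=\sigma\|A\|_F$.

For a matrix of this form, the pivot submatrix at a pair $(i,j)$ with $i\geq2$ is zero. We may therefore apply the prescribed rotation in the plane of $v_i$ and $v_j$. At $(1,j)$, apply the rotation in the plane of $v_1$ and $v_j$ that replaces $(\alpha,f_j)$ by $((\alpha^2+f_j^2)^{1/2},0)$. It diagonalizes the pivot submatrix. Its cosine is at least $\gamma$, because $\alpha$ never decreases and $\|f\|$ never increases. The form of the matrix is preserved, and each sweep replaces $f$ by $fT$.
\end{proof}

This example rotates at zero pivot submatrices, which no practical algorithm would do. In the next section every rotation is uniquely determined by the matrix.

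\section{The element-wise Jacobi method}\label{sec:method}

Now let $\pi=(1,\ldots,1)$, $m=n$ and $\gamma=1/\sqrt2$. On a real symmetric matrix, the method uses the rotation~\eqref{rot} with
\[
\tan2\phi=\frac{2a_{ij}}{a_{ii}-a_{jj}},\qquad |\phi|\leq\frac\pi4 .
\]
Call a step \emph{regular} if $a_{ii}\neq a_{jj}$. Its angle is then unique and depends continuously on the matrix. Define
\[
\beta_t(\calO)=\sup\frac{\off(A^{[t]})}{\off(A)},
\]
where $A$ runs over the nondiagonal real symmetric matrices whose first $t$ sweeps consist of regular steps. Clearly, $\beta_t(\calO)\leq\mu_t(\calO)$.

\begin{Theorem}\label{tm:method}
There are absolute constants $C,c>0$ such that the following holds for all sufficiently large $n$.
\begin{itemize}
\item[(i)] Some $\calO\in\calB_c^{(n)}$ has $\beta_1(\calO)^2\geq1-2^{-n^2/2+Cn}$. All but a fraction $e^{-cn}$ of the orderings in $\calB_c^{(n)}$ have $\beta_1(\calO)^2\geq1-2^{-cn^2}$.
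\item[(ii)] Some $\calO\in\calB_c^{(n)}$ satisfies
\[
\beta_t(\calO)^2\geq\big(1-2^{-n^2/200+Cn}\big)^t\qquad\text{for all }t\geq1 .
\]
\end{itemize}
\end{Theorem}

The difficulty in (ii) is that the method has to supply the same large rotations in every sweep, although it keeps annihilating the entries that determine them. We will add rows and columns which restore these entries.

Consider lists of angles, with one angle for each step of $t$ sweeps under $\calO$. Such a list is \emph{attainable} if it is a limit of lists produced by the method in runs whose first $t$ sweeps are regular. The attainable lists form a compact set.

\begin{Theorem}\label{tm:repeat}
Every $\calO\in\calB_c^{(p)}$ can be continued to an ordering $\widetilde\calO\in\calB_c^{(10p)}$ with the following property. Let $t\geq1$ and $\phi\in[-\pi/4,\pi/4]^{p(p-1)/2}$. Then there is an attainable list for $t$ sweeps under $\widetilde\calO$ which, in every sweep, has the angles $\phi$ at the pairs of $\calO$ and zero angles at the pairs $(i,k)$ with $i\leq p<k$.
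\end{Theorem}

We prove three lemmas first.

\begin{Lemma}\label{lem:onesweep}
Let $\calO$ be an ordering of $\mathcal P_p$ and $N=p(p-1)/2$. For a dense set of $\phi\in(-\pi/4,\pi/4)^N$, there is a positive definite matrix whose first sweep is regular and has the angles $\phi$.
\end{Lemma}

\begin{proof}
Apply the rotations with the angles $\phi$ to a symmetric matrix $H$ with the diagonal $(1,\ldots,p)$. Require that each pivot entry be zero just after its rotation. This is a system of $N$ linear equations for the $N$ off-diagonal entries of $H$. Its coefficients are analytic in $\phi$, and for $\phi=0$ it reads $h_{ij}=0$. Hence, its determinant $d(\phi)$ is nonzero at $\phi=0$.

For the solution $H(\phi)$, take the difference of the two pivot diagonal entries before any given step. Its product with $d(\phi)$ is analytic and nonzero at $\phi=0$. Therefore $d$ and all these differences are nonzero on a dense set. On that set, the method applied to $H(\phi)$ is regular and produces the angles $\phi$. Adding a multiple of the identity does not change the angles.
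\end{proof}

Let $\calO\in\calB_c^{(n)}$, $L=\{1,\ldots,\ell\}$ and $K=\{\ell+1,\ldots,n\}$. Denote by $\calO_L$ and $\calO_K$ the restrictions of $\calO$ to the pairs inside these sets. Suppose that $L$ is \emph{grouped}, which means that in each column $k\in K$ the pairs $(i,k)$, $i\in L$, are consecutive.

A list $\psi$ of angles for $t$ sweeps under $\calO_K$ defines \emph{transport matrices} $T_1,\ldots,T_t$, acting on row vectors indexed by $K$. To apply $T_s$, go through the columns $k\in K$ in the order $\calO$. At a pair inside $K$, apply its rotation from sweep $s$. At the group of pairs $(i,k)$, $i\in L$, set the $k$th entry to zero. For $L=\{1\}$, this is the map $T$ of Section~\ref{sec:slow}.

Given a symmetric $\ell\times\ell$ matrix $B$ and an $\ell\times(n-\ell)$ matrix $W_0$, put $W_s=W_{s-1}T_s$ and $Q_0=I$. In sweep $s$ of the \emph{driven process}, we apply one Jacobi sweep under $\calO_L$ to
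\begin{equation}\label{driven}
Q_{s-1}^T\big(B+W_{s-1}W_{s-1}^T\big)Q_{s-1}.
\end{equation}
Then $Q_s$ is $Q_{s-1}$ multiplied on the right by the rotations of this sweep.

\begin{Lemma}\label{lem:drive}
Suppose that $L$ is grouped, that $\psi$ is attainable under $\calO_K$, and that the $t$ sweeps of the driven process are regular. Then the following list is attainable under $\calO$: the angles of the driven process inside $L$, the angles $\psi$ inside $K$, and zero angles between $L$ and $K$.
\end{Lemma}

\begin{proof}
A small change of $\psi$ keeps the driven process regular and changes its angles only slightly. We may therefore assume that $\psi$ is produced by a regular run on a matrix $D$. Consider matrices of the form
\begin{equation}\label{scaled}
A=\begin{bmatrix}\varepsilon^2H&\varepsilon W\\ \varepsilon W^T&I+\varepsilon D\end{bmatrix},
\end{equation}
starting with $W=W_0$ and $H=B+W_0W_0^T$. This scaling is the one known for almost diagonal matrices with a multiple eigenvalue~\cite{Wil68,Hari91}. We follow the variables $H,W,D$ as $\varepsilon\to0$.

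A step inside $L$ is a Jacobi step $H\mapsto G^THG$, together with $W\mapsto G^TW$. A step inside $K$ is a Jacobi step $D\mapsto G^TDG$, together with $W\mapsto WG$.

A step at $(i,k)$ with $i\in L$ and $k\in K$ is regular for small $\varepsilon$, and its angle is $-\varepsilon w_{ik}+O(\varepsilon^2)$. Up to errors $O(\varepsilon)$, uniformly on bounded sets, its only effects are
\[
w_{ik}\mapsto0,\qquad h_{ii}\mapsto h_{ii}-w_{ik}^2,\qquad
h_{il}=h_{li}\mapsto h_{il}-w_{ik}w_{lk}\quad(l\in L,\ l\neq i).
\]
In the limit, such a step leaves both $D$ and $H-WW^T$ unchanged.

In every sweep, the steps inside $L$ come first. By induction, after $s$ sweeps the limiting variables satisfy
\[
W=Q_s^TW_s,\qquad H-WW^T=Q_s^TBQ_s .
\]
Thus the limiting process inside $L$ is the driven process. It is regular, and so is the run on $D$. Since there are finitely many steps, the run on~\eqref{scaled} is regular for small $\varepsilon$, and its angles converge to the stated list.
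\end{proof}

\begin{Lemma}\label{lem:row}
Let $L=\{1\}$, and let $\psi$ be attainable under $\calO_K$. Then
\[
\beta_t(\calO)\geq\frac{\|fT_1\cdots T_t\|}{\|f\|}\qquad\text{for every real }f\neq0 .
\]
\end{Lemma}

\begin{proof}
Again we may assume that $\psi$ comes from a regular run on $D$. Use~\eqref{scaled} with $H=0$, $W=f$, and with $\delta D$ in place of $D$, where $\delta>0$. By the preceding proof,
\[
\lim_{\varepsilon\to0}\frac{\off^2(A^{[t]})}{\off^2(A)}
=\frac{2\|fT_1\cdots T_t\|^2+\delta^2\off^2(D^{[t]})}{2\|f\|^2+\delta^2\off^2(D)} .
\]
Now let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:repeat}]
By compactness, we may assume that $\phi$ belongs to the dense set of Lemma~\ref{lem:onesweep}. Let $H=F_0F_0^T$ be the corresponding positive definite matrix, with $F_0$ square. Let $Q$ be the product of the rotations of its first sweep, and put
\[
R=F_0^{-1}QF_0,\qquad\text{so that}\qquad F_0R^s=Q^sF_0 .
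\]
We will apply Lemma~\ref{lem:drive} twice. The first application produces transport matrices that act approximately as multiples of $R$. The second uses them to undo the effect of $Q$ in~\eqref{driven}.

\emph{The ordering.} Split the indices into consecutive sets $K_0,K_1,K_2,K_3$ of size $p$, followed by a set $K_4$ of size $6p$. Split $K_4$ into $2p$ triples $a<b<c$ of consecutive indices, and put $K_*=K_0\cup K_1\cup K_2\cup K_3$. The columns in $K_0$ are ordered by $\calO$. The other columns take their row indices in the following order:
\[
\begin{array}{ll@{\qquad\qquad}ll}
k\in K_1: & K_0,\ K_1; & k=a: & K_*,\ \text{the rest};\\
k\in K_2: & K_1,\ K_0,\ K_2; & k=b: & a,\ K_*,\ \text{the rest};\\
k\in K_3: & K_0,\ K_1,\ K_2,\ K_3; & k=c: & K_*,\ a,\ b,\ \text{the rest}.
\end{array}
\]
Only indices smaller than $k$ are meant, and each set is taken in increasing order. This defines $\widetilde\calO$, independently of $\phi$ and $t$.

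\emph{Step 1: the triples.} Apply the column-cyclic method to
\[
D_0=\begin{bmatrix}0&1&1\\1&10&0\\1&0&20\end{bmatrix}.
\]
The off-norm never exceeds $2$. By Weyl's inequality, the ordered diagonal entries of every iterate are within $4$ of $0$, $10$, $20$, so all steps are regular. Before each step, the entry at the cyclically preceding pivot position is zero, and the other two entries above the diagonal are nonzero. This is true initially, and it is preserved because the angle then satisfies $0<|\phi|<\pi/4$. Hence, all the sines are nonzero.

On $K_4$, use the direct sum of the matrices $D_0+100kI$, $1\leq k\leq2p$. This run is regular, all triples have the same angles, and the angles between different triples are zero.

Consider the transport matrices for $L=K_1\cup K_2\cup K_3$ and $K=K_4$. Let $s_1,s_2,s_3$ be the sines at $(a,b),(a,c),(b,c)$ in some sweep, and let $c_2,c_3$ be the last two cosines. On each triple, the transport is
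\[
(w_a,w_b,w_c)\mapsto s_1w_b\,(c_2,\ -s_2s_3,\ -s_2c_3).
\]
Let $z_s$ be the image of $z_0=(0,1,0)$ after $s$ sweeps, and put $\lambda_s=\|z_s\|^2$. The middle entry of $z_s$ is never zero, and $1=\lambda_0>\lambda_1>\cdots>0$. Hence, with $\lambda_{-1}=0$,
\[
\nu_s=\lambda_{s-1}-\lambda_{s-2}\neq0,\qquad s\geq1 .
\]

\emph{Step 2: small rotations with a prescribed pattern.} Any three matrices $E_{12},E_{13},E_{23}$ of order $p$ are the upper off-diagonal blocks of a matrix $E=FF^T$ with $F$ of size $3p\times2p$. One can take
\[
F=\begin{bmatrix}I&0\\E_{12}^T&I\\E_{13}^T&E_{23}^T-E_{13}^TE_{12}\end{bmatrix}.
\]
Index $E$ by $K_1\cup K_2\cup K_3$, and put $y_{ij}=e_{ij}/(i-j)$ for $i<j$. Choose $E$ so that the corresponding blocks of $Y=(y_{ij})$ are
\[
Y_{12}=R^T,\qquad Y_{13}=Y_{23}=I .
\]

Consider the driven process on $L=K_1\cup K_2\cup K_3$ with
\[
B=\diag(1,\ldots,3p),\qquad W_0=\sqrt\eta\,F\otimes z_0,
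\]
where $\eta>0$ is small. The constants in the estimates below may depend on $t$, $p$ and $H$. By Step~1, $W_sW_s^T=\eta\lambda_sE$.

A Jacobi sweep on a matrix $B+\eta C+O(\eta^2)$ is regular, has the angles $\eta c_{ij}/(i-j)+O(\eta^2)$, and leaves off-diagonal entries of size $O(\eta^2)$. The input of sweep $s$ is the output of sweep $s-1$ (or $B$, if $s=1$) plus $\eta\nu_sQ_{s-1}^TEQ_{s-1}$. By induction, $Q_s=I+O(\eta)$, and the angle at $(i,j)$ in sweep $s$ is
\begin{equation}\label{small}
\eta\nu_sy_{ij}+O(\eta^2).
\end{equation}
By Lemma~\ref{lem:drive}, there is an attainable list $\psi$ on $K_1\cup\cdots\cup K_4$ with the angles~\eqref{small} inside $K_1\cup K_2\cup K_3$ and zero angles between this set and $K_4$.

\emph{Step 3: the transport defined by $\psi$.} Now take $L=K_0$ and $K=K_1\cup\cdots\cup K_4$. Write a row vector as $(w_1,w_2,w_3,w_4)$ according to the four sets. If $w_4=0$, it remains zero. Fix a sweep $s$, and put $\epsilon=\eta\nu_s$.

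In the columns of $K_1$, each entry is set to zero before it takes part in a rotation. After these columns, the first part of the vector is zero.

In a column $k\in K_2$, the $k$th entry is rotated with the entries in $K_1$ and is then set to zero. The rotations inside $K_2$ act on zeros. After these columns, the second part is zero, and by~\eqref{small} the first part is
\[
\widetilde w_1=\epsilon\,w_2\big(Y_{12}^T+O(\eta)\big).
\]

In a column $k\in K_3$, the $k$th entry is first set to zero. The rotations with $K_1$ give it the value $-\epsilon(\widetilde w_1Y_{13})_k+O(\eta^2\|\widetilde w_1\|)$. They change the first part only by $O(\eta^2\|\widetilde w_1\|)$. The rotations with $K_2$ then add to the $i$th entry, $i\in K_2$, this value multiplied by $\epsilon y_{ik}+O(\eta^2)$, up to an error $O(\eta^3\|\widetilde w_1\|)$. The rotations inside $K_3$ come last in each column, so they have no influence on the first two parts in this sweep. These columns therefore create the second part $-\epsilon^2\widetilde w_1(Y_{13}Y_{23}^T+O(\eta))$.

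Altogether,
\begin{equation}\label{transport}
(w_1,w_2,w_3,0)\,T_s=\Big(\epsilon\,w_2\big(R+O(\eta)\big),\ -\epsilon^3w_2\big(R+O(\eta)\big),\ w_2\,O(\eta^2),\ 0\Big).
\end{equation}

\emph{Step 4: the repeated sweep.} Consider the driven process on $K_0$ with $B=0$ and $W_0=[\,0\ \ F_0\ \ 0\ \ 0\,]$. By~\eqref{transport}, the second block of $W_s$ is a nonzero scalar multiple of $Q^sF_0+O(\eta)$. For $s\geq1$ the first block dominates, and $W_s$ is a nonzero scalar multiple of $[\,Q^sF_0\ \ 0\ \ 0\ \ 0\,]+O(\eta)$. Hence,
\[
W_sW_s^T=\kappa_s\big(Q^sH(Q^s)^T+O(\eta)\big),\qquad \kappa_s>0,\quad 0\leq s\leq t .
\]

Suppose that $Q_{s-1}\to Q^{s-1}$ as $\eta\to0$, which is true for $s=1$. Then the matrix~\eqref{driven}, divided by $\kappa_{s-1}$, tends to $H$. Positive scaling does not affect the angles. So, for small $\eta$, sweep $s$ is regular, its angles tend to $\phi$, and $Q_s\to Q^s$. By induction this holds for all $s\leq t$. Apply Lemma~\ref{lem:drive} and let $\eta\to0$. Compactness of the set of attainable lists completes the proof.
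\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:method}]
(i) By Lemma~\ref{lem:onesweep}, every list of angles from $[-\pi/4,\pi/4]$ is attainable for one sweep. Apply Lemma~\ref{lem:row} to the orderings, angles and vectors of Theorem~\ref{tm:slow}, with $m=n$.

(ii) Let $p=\lfloor(n-1)/10\rfloor$. Take the ordering, the angles, $f$ and $\xi$ from Theorem~\ref{tm:slow}(i), with $m=p+1\geq n/10$. Restrict this ordering to the indices $2,\ldots,p+1$, and continue it by Theorem~\ref{tm:repeat} to the indices $2,\ldots,10p+1$. Put the pairs $(1,j)$, $j\leq p+1$, back in their original places. In each later column, put $(1,j)$ first.

Extend $f$ by zeros. For the attainable list given by Theorem~\ref{tm:repeat}, the added entries remain zero, and $fT_s=\xi f$ for every $s$. Lemma~\ref{lem:row} gives $\beta_t\geq\xi^t$, where $\xi^2\geq1-2^{-n^2/200+O(n)}$.

If $n>10p+1$, order the remaining columns arbitrarily. Extend the matrices by a diagonal direct summand with large distinct entries.
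\end{proof}

Let $t_*(\calO)$ be the least $t$ such that $\off(A^{[t]})\leq\off(A)/2$ for every Hermitian matrix $A$, when the element-wise method is used with rotation angles in $[-\pi/4,\pi/4]$.

\begin{Corollary}\label{cor:sweeps}
As $n\to\infty$,
\[
2^{\,n^2/200-O(n)}\leq\max_{\calO\in\calB_{sg}^{(n)}}t_*(\calO)\leq2^{(n-1)(n-2)/2+1}+2 .
\]
The lower bound holds already for real symmetric matrices, and for any choice of the angle in the case $a_{ii}=a_{jj}$. For the two serial orderings, $t_*\leq2\cdot10^{2n}$.
\end{Corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{tm:upper} with $\gamma^2=1/2$, since $(1-\delta)^{1/\delta}<1/2$ for $0<\delta<1$. For the ordering of Theorem~\ref{tm:method}(ii), put $\delta=2^{-n^2/200+Cn}$. Then $\beta_t\geq1-t\delta>1/2$ whenever $t<1/(2\delta)$.
\end{proof}

\section{Conclusion and open problems}\label{sec:end}

Permuting the pivots inside the columns preserves global convergence, but it can raise the worst-case number of sweeps from $2^{O(n)}$ to $2^{\Theta(n^2)}$. Thus, on the class of the generalized serial strategies, the quadratic exponent in~\eqref{HZ} belongs to the method itself. Its leading coefficient is sharp for the block Jacobi operators, and for one sweep of the element-wise method.

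It matters that the permutations stay fixed. Suppose that they are drawn independently and uniformly in every sweep. In the notation of Section~\ref{sec:upper}, the first pivot of stage $j$ then contributes $x_j/(j-1)$ to $p_j$ on average. So each sweep multiplies the expected squared off-norm by at most $1-1/(m-1)$. Fully random pivoting is analyzed in~\cite{DeSh25}.

Three questions remain. First, the coefficients $1/200$ and $1/2$ in Corollary~\ref{cor:sweeps} do not match. Second, for almost all orderings we have treated the operators, the block runs of Corollary~\ref{cor:ranktwo}, and one sweep of the element-wise method. We have not proved that $t_*(\calO)=2^{\Theta(n^2)}$ for almost all orderings. Third, the matrices in Theorem~\ref{tm:method}(ii) depend on $t$, and their off-norm is tiny compared with their norm. We do not know whether the element-wise method can be equally slow on a matrix that is far from diagonal.

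\end{document}
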